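# Learning Mean Functions from Noisy Observations with an Unknown Visit Process: Minimax Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many irregularly sampled time series, the time of the next measurement is chosen in view of the earlier ones. The mean function remains identifiable in this situation, but its minimax estimation rate was known only for observation times that are unrelated to the measured values. We determine the rate for $n$ paths of Hölder smoothness $\alpha>0$, observed with Gaussian noise at an intensity of order $m$ that is an arbitrary unknown function of the observed past. If $m=o((\log n)^{2\alpha+1})$, the minimax squared $L^2$ risk is $n^{-2\alpha/(2\alpha+1)+o(1)}$, as for independent times. If $m\ge C(\log n)^{2\alpha+1}$, it is of exact order $m^{-2\alpha}+n^{-1}$. In particular, observing every path more often can turn a polynomial rate into a logarithmic one. Moreover, above this threshold we find the exact dependence of the interior risk on how strongly the intensity may react to the past.

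## 1 Introduction

Estimating the mean of a random curve from noisy point evaluations is a basic problem in learning from irregular time series. For $n$ curves of smoothness $\alpha$ with $m$ measurements each, Cai and Yuan (2011) showed that the minimax squared $L^2$ risk has order

$$
(nm)^{-\frac{2\alpha}{2\alpha+1}}+n^{-1} \tag{1}
$$

for independent random times, and order $m^{-2\alpha}+n^{-1}$ for a common grid. Both results require times that are unrelated to the measured values. This fails for clinical records, where a worrying result leads to an earlier visit.

The usual replacement is *sequential ignorability*: the intensity of visits may depend on everything recorded so far, but on nothing else. This identifies the mean function. Rates are available once a model for the visits or the outcomes is specified. To our knowledge, the minimax rate without such a model has remained open. We determine it and show that it changes abruptly when $m$ has order $(\log n)^{2\alpha+1}$.

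### 1.1 Related Work

The transition from sparse to dense sampling with independent times is studied by Cai and Yuan (2011) and Zhang and Wang (2016).

For outcome-dependent visits, Lipsitz et al. (2002) use a parametric outcome model, while Lin et al. (2004) weight by the inverse of a modelled visit intensity. Pullenayegum and Lim (2016) review these approaches. Weaver et al. (2023) and Sang et al. (2025) treat functional data, also under models for the visit process. We only assume that the intensity lies between two known bounds.

Andersson et al. (2024) prove consistency, without rates, of a neural forecaster under noisy observations and conditionally independent observation times. They also use that the gap preceding an observation is a weight known before its value is revealed. Section 4 needs weights with this property. It combines them with a causal version of defect correction (Stetter, 1978) to reach every order of smoothness.

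The cancellation of an ignorable mechanism from the likelihood goes back to Rubin (1976). Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) use it to obtain density estimation rates for finite-dimensional data missing at random. We use it together with the mixture estimator of Yang and Barron (1999). The main new ingredient there is an entropy bound for mixtures over a function class, which is related to the local expansions for finite-dimensional Gaussian mixtures of Ghosal and van der Vaart (2001).

Robins and Ritov (1997) showed that an unknown ignorable mechanism can prevent uniformly consistent estimation when it depends on a rich covariate. Our lower bound uses their idea of a random table indexed by that covariate. In our setting there is no covariate, so the index has to be transmitted through noisy values of a smooth path. This is the origin of the threshold.

### 1.2 Outline of the Work

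Section 2 introduces the setting and states the main theorem. We prove the upper bound for few visits in Section 3, the upper bound for many visits in Section 4, and the lower bounds in Section 5. In Section 6 we discuss the practical implications and give the sharp rate for weak dependence.

## 2 Problem Setting and Main Result

### 2.1 Intuitive Example

A clinic follows $n$ patients for one year and wants to know the average course of a blood marker. Every visit yields a noisy value of the marker. Physicians adjust the frequency of visits after reading the patient's file, and the analyst does not know how. If high values trigger more visits, pooling all measurements overestimates the average. We ask how accurately any method can recover it.

### 2.2 Technical Background and Notation

Fix $\alpha,B>0$ and $\eta\in(0,1)$, and let $n\ge2$ and $m\ge1$. We write

$$
r:=\lceil\alpha\rceil-1,\qquad M:=(1+\eta)m,\qquad D:=m^{1/(2\alpha+1)}.
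$$

Let $\mathcal X$ be the set of functions on $[0,1]$ with

$$
\|x\|_{C^\alpha}:=\max_{j\le r}\|x^{(j)}\|_\infty+\sup_{s\ne t}\frac{|x^{(r)}(t)-x^{(r)}(s)|}{|t-s|^{\alpha-r}}\le B .
$$

This is a compact convex subset of $C[0,1]$. We denote the standard normal density by $\varphi$ and the polynomials of degree at most $r$ by $\Pi_r$. A *record* $H$ is a finite list of visits $(t_j,O_j)$ with increasing times, and $H_{t-}$ is its part strictly before $t$.

**Assumption 2.1.** The $n$ records are independent and each is generated as follows.

1. A path $X$ is drawn from an unknown law $P$ on $\mathcal X$.
2. Independently, *atoms* $(t,z,\epsilon)$ are drawn from a Poisson process on $[0,1]\times[0,M]\times\mathbb R$ with intensity $dt\,dz\,\varphi(\epsilon)d\epsilon$. We call $z$ the height of the atom.
3. The atoms are processed in time order. An atom is accepted if $z\le\lambda(t,H_{t-})$, in which case $(t,X_t+\epsilon)$ is added to the record. The *visit rule* $\lambda$ is an unknown measurable function with values in $[(1-\eta)m,(1+\eta)m]$.

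This is the thinning construction (Ogata, 1981) of visits with conditional intensity $\lambda$. Every interval of intensities $[a,b]$ with $0<a<b$ has the stated form. Any other known positive noise variance reduces to $1$ by rescaling $B$.

We write $Q_{P,\lambda}$ for the law of a record, and use the same notation for constant rules in $(0,M]$. By the likelihood formula for marked point processes (Daley and Vere-Jones, 2003, Section 7.3), its density is

$$
e^{-\int_0^1\lambda(t,H_{t-})dt}\prod_j\lambda(t_j,H_{t_j-})\cdot L_P(H),
\qquad
L_P(H):=\int\prod_j\varphi(O_j-x(t_j))\,P(dx). \tag{2}
$$

The target is the mean function $\mu_P(t):=\mathbb E[X_t]$, which belongs to $\mathcal X$. The minimax risk is

$$
\mathcal R(n,m):=\inf_{\hat\mu}\sup_{P,\lambda}\mathbb E\int_0^1(\hat\mu(t)-\mu_P(t))^2dt .
$$

Estimators may use $\alpha,B,\eta$ and $m$. The constants $c,C>0$ may change from line to line. They never depend on $n,m,P$ or $\lambda$.

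### 2.3 The Main Theorem

**Theorem 2.2.** *Under Assumption 2.1 the following hold.*

*(i) For every $s<2\alpha/(2\alpha+1)$ there is a constant $C_s$ such that*

$$
c\,(nm)^{-\frac{2\alpha}{2\alpha+1}}\le\mathcal R(n,m)\le\exp\!\big(C_s\,m^{1/(2\alpha+1)}\big)\,n^{-s}.
$$

*In particular, $\mathcal R(n,m)=n^{-2\alpha/(2\alpha+1)+o(1)}$ if $m=o((\log n)^{2\alpha+1})$.*

*(ii) There is a constant $C_*$ such that for $m\ge C_*(\log n)^{2\alpha+1}$,*

$$
c\,(m^{-2\alpha}+n^{-1})\le\mathcal R(n,m)\le C\,(m^{-2\alpha}+n^{-1}).
$$

Part (i) follows from Theorem 3.1 and Lemma 5.2. Part (ii) follows from Theorems 4.1 and 5.1.

## 3 Estimation with Few Visits

By (2), two candidates for $P$ can be compared without knowing $\lambda$. We therefore fit the whole law $P$ and report its mean. The set of all laws on $\mathcal X$ is very large, but few noisy measurements can only distinguish a limited number of them. In the following we make this quantitative.

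### 3.1 Convergence Theorem with Few Visits

**Theorem 3.1.** *For every $s<2\alpha/(2\alpha+1)$ there is a constant $C_s$ such that $\mathcal R(n,m)\le e^{C_sD}n^{-s}$ for all $n$ and $m$.*

The first step removes the unknown rule from the analysis.

**Lemma 3.2.** *For all laws $P,P'$ on $\mathcal X$ and every visit rule $\lambda$,*

$$
c\,\|\mu_P-\mu_{P'}\|_2^2\le \mathrm{KL}(Q_{P,\lambda}\|Q_{P',\lambda})\le \mathrm{KL}(Q_{P,M}\|Q_{P',M}).
$$

*Proof.* Given a record with constant rule $M$, attach independent uniform heights and apply $\lambda$. This Markov kernel does not depend on $P$ and maps $Q_{P,M}$ to $Q_{P,\lambda}$. Data processing gives the second inequality.

Let $a\le(1-\eta)m$. All atoms of height at most $a$ are accepted, and they form a record with law $Q_{P,a}$. Given $X$ and $H$, the heights of the accepted atoms are independent and uniform on $[0,\lambda(t_j,H_{t_j-})]$, because a height influences the record only through acceptance. Hence keeping visit $j$ with probability $a/\lambda(t_j,H_{t_j-})$ maps $Q_{P,\lambda}$ to $Q_{P,a}$, for every $P$.

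Take $a=1-\eta$ and let $f_P(t,o):=\int\varphi(o-x(t))P(dx)$. We apply data processing, bound KL from below by the squared Hellinger distance, and keep only records with exactly one visit. This gives

$$
\mathrm{KL}(Q_{P,\lambda}\|Q_{P',\lambda})\ge ae^{-a}\int_0^1\!\!\int\big(\sqrt{f_P}-\sqrt{f_{P'}}\big)^2do\,dt .
$$

Since $\mu_P(t)=\int of_P\,do$ and $\int o^2f_P\,do\le1+B^2$, Cauchy–Schwarz bounds $(\mu_P(t)-\mu_{P'}(t))^2$ by $4(1+B^2)$ times the inner integral. ∎

The next result is the core of this section. Since $D\ge1$, we absorb constant factors and powers of $D$ into $e^{CD}$.

**Proposition 3.3.** *Let $q>1/(2\alpha)$ and $\tau\in(0,1)$. There is a constant $C$ such that for all $m\ge1$ and $\delta\in(0,1]$ there is a finite set $\mathcal N$ of laws on $\mathcal X$ with*

$$
\log|\mathcal N|\le e^{CD}\delta^{-2q}\log(e/\delta),
\qquad
\sup_P\min_{P'\in\mathcal N}\mathrm{KL}(Q_{P,M}\|Q_{P',M})\le e^{CD}\delta^{2\tau}.
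$$

*Proof.* **Step 1: localisation.** For $u\le1$, the logarithm of the $u$-covering number of $\mathcal X$ in the supremum norm is at most $Cu^{-1/\alpha}$ (Kolmogorov and Tikhomirov, 1959). So $\mathcal X$ splits into $J\le e^{CD}$ nonempty Borel cells of diameter at most $D^{-\alpha}$.

Fix a cell $\mathcal C$ and a point $x_0\in\mathcal C$. For $x\in\mathcal C$ put $d_x:=x-x_0$. Then

$$
\|d_x\|_\infty\le D^{-\alpha}\le1,\qquad \|d_x\|_{C^\alpha}\le2B,\qquad MD^{-2\alpha}\le2D. \tag{3}
$$

Let $\mathbb E_0$ refer to the deterministic path $x_0$ and the constant rule $M$. The likelihood ratio of $x$ against $x_0$ is

$$
\ell_x=\prod_j\exp\big(d_x(t_j)\epsilon_j-d_x(t_j)^2/2\big),\qquad \epsilon_j=O_j-x_0(t_j).
$$

The exponential formula for Poisson processes and (3) give, for every fixed $a\in\mathbb R$,

$$
\mathbb E_0[\ell_x\ell_y]=\exp\Big(M\!\int_0^1(e^{d_xd_y}-1)\Big),
\qquad
\mathbb E_0[\ell_x^a]=\exp\Big(M\!\int_0^1(e^{a(a-1)d_x^2/2}-1)\Big)\le e^{C_aD}. \tag{4}
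$$

For a law $P$ on $\mathcal C$ let $\ell_P:=\int\ell_xP(dx)$. By Jensen's inequality, the last bound also holds for $\ell_P$ when $a\ge1$ or $a<0$.

**Step 2: an isometric embedding.** Let $(e_i)_{i\ge0}$ be the orthonormal Legendre polynomials on $[0,1]$. For an index $\nu=(l,i)$ with $l\ge1$ and $i\ge0$, and for a finitely supported family $k=(k_\nu)$ of nonnegative integers, define

$$
v_\nu(x):=\sqrt{M/l!}\;\langle d_x^{\,l},e_i\rangle,
\qquad
\Phi_k(x):=\prod_\nu\frac{v_\nu(x)^{k_\nu}}{\sqrt{k_\nu!}} .
$$

Parseval's identity gives $\sum_\nu v_\nu(x)v_\nu(y)=M\int(e^{d_xd_y}-1)$. Expanding the exponential in (4) then gives $\sum_k\Phi_k(x)\Phi_k(y)=\mathbb E_0[\ell_x\ell_y]$. With $\Phi(P):=\int\Phi\,dP$, we conclude that

$$
\mathbb E_0[(\ell_P-\ell_{P'})^2]=\|\Phi(P)-\Phi(P')\|_{\ell^2}^2 . \tag{5}
$$

**Step 3: weights.** Choose $\gamma\in(1/q,2\alpha)$ and set $b_\nu:=2^l(1+i/D)^\gamma\ge2$. We claim that

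$$
\sum_\nu b_\nu^{-q}\le CD,\qquad \sum_\nu b_\nu v_\nu(x)^2\le CD\quad\text{for all }x\in\mathcal C. \tag{6}
$$

The first bound holds because $\gamma q>1$.

For the second, Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7) gives $\sum_{i\ge u}\langle f,e_i\rangle^2\le C\|f\|_{C^\alpha}^2u^{-2\alpha}$ for $u\ge1$. We sum separately over $i<D$ and over the ranges $2^jD\le i<2^{j+1}D$ for $j\ge0$. As $\gamma<2\alpha$, this yields

$$
\sum_i(1+i/D)^\gamma\langle f,e_i\rangle^2\le C\big(\|f\|_2^2+D^{-2\alpha}\|f\|_{C^\alpha}^2\big).
$$

For $f=d_x^{\,l}$ we have $\|f\|_2\le D^{-\alpha}$. We also have $\|f\|_{C^\alpha}\le C^l$, since the Hölder norm is submultiplicative up to a constant. Hence the second sum in (6) is at most $MD^{-2\alpha}\sum_{l\ge1}C^l/l!\le CD$.

**Step 4: covering one cell.** Write $b^k:=\prod_\nu b_\nu^{k_\nu}$. By Jensen's inequality and (6), every law $P$ on $\mathcal C$ satisfies

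$$
\sum_kb^k\Phi_k(P)^2\le\sup_{x\in\mathcal C}\exp\Big(\sum_\nu b_\nu v_\nu(x)^2\Big)\le e^{CD}.
$$

Let $\Lambda:=\{k:b^k\le\delta^{-2}\}$. Then $\sum_{k\notin\Lambda}\Phi_k(P)^2\le e^{CD}\delta^2$. Using $b_\nu^{-q}\le2^{-q}<1$ and (6), we also get

$$
|\Lambda|\le\delta^{-2q}\sum_k(b^k)^{-q}=\delta^{-2q}\prod_\nu(1-b_\nu^{-q})^{-1}\le e^{CD}\delta^{-2q}.
$$

The vectors $(\Phi_k(P))_{k\in\Lambda}$ lie in a Euclidean ball of radius $e^{CD}$. A maximal $\delta$-separated subset of them has at most $(1+2e^{CD}/\delta)^{|\Lambda|}$ elements. Choosing one law for each element gives a set $\mathcal N_{\mathcal C}$ with

$$
\log|\mathcal N_{\mathcal C}|\le e^{CD}\delta^{-2q}\log(e/\delta).
$$

By (5), every $P$ on $\mathcal C$ has a $P'\in\mathcal N_{\mathcal C}$ for which $G:=\ell_P-\ell_{P'}$ satisfies $\mathbb E_0[G^2]\le e^{CD}\delta^2$. We bound KL by the $\chi^2$-divergence and apply Hölder's inequality:

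$$
\mathrm{KL}(Q_{P,M}\|Q_{P',M})\le\mathbb E_0\Big[\frac{G^2}{\ell_{P'}}\Big]
\le\mathbb E_0[G^2]^\tau\;\mathbb E_0\big[G^2\ell_{P'}^{-1/(1-\tau)}\big]^{1-\tau}
\le e^{CD}\delta^{2\tau}.
$$

The last step uses Cauchy–Schwarz and the moment bound (4) with $a=4$ and $a=-2/(1-\tau)$.

**Step 5: combining the cells.** Write a general law as $P=\sum_{j\le J}p_jP_j$, with $P_j$ concentrated on the $j$-th cell. Let $P_j'$ be its approximation from Step 4. Put $W:=\lceil J/\delta^2\rceil$ and

$$
p_j':=\frac{\lceil Wp_j\rceil}{\sum_i\lceil Wp_i\rceil}\ge\frac{p_j}{1+\delta^2}.
$$

For $P':=\sum_jp_j'P_j'$, the log-sum inequality gives

$$
\mathrm{KL}(Q_{P,M}\|Q_{P',M})\le\log(1+\delta^2)+\sum_jp_j\,\mathrm{KL}(Q_{P_j,M}\|Q_{P'_j,M})\le e^{CD}\delta^{2\tau}.
$$

At most $(W+1)^J\prod_{\mathcal C}|\mathcal N_{\mathcal C}|$ laws $P'$ arise in this way, which gives the claimed cardinality. ∎

*Proof of Theorem 3.1.* Take $\mathcal N$ from Proposition 3.3 with $\delta=n^{-\alpha/(2\alpha+1)}$. For the records $H^1,\dots,H^n$ define

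$$
\hat P_i:=\frac{\sum_{P'\in\mathcal N}P'\prod_{j\le i}L_{P'}(H^j)}{\sum_{P'\in\mathcal N}\prod_{j\le i}L_{P'}(H^j)},
\qquad
\hat\mu:=\frac1n\sum_{i=0}^{n-1}\mu_{\hat P_i}.
$$

This estimator does not involve $\lambda$.

Let $\bar Q$ be the uniform mixture of $Q_{P',\lambda}^{\otimes n}$ over $P'\in\mathcal N$. By (2), the conditional law of $H^{i+1}$ given $H^1,\dots,H^i$ under $\bar Q$ is $Q_{\hat P_i,\lambda}$. As in Yang and Barron (1999), the chain rule gives

$$
\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(Q_{P,\lambda}\|Q_{\hat P_i,\lambda})
=\mathrm{KL}(Q_{P,\lambda}^{\otimes n}\|\bar Q)
\le\log|\mathcal N|+n\min_{P'\in\mathcal N}\mathrm{KL}(Q_{P,\lambda}\|Q_{P',\lambda}).
$$

Convexity, both inequalities of Lemma 3.2, and Proposition 3.3 now yield

$$
\mathbb E\|\hat\mu-\mu_P\|_2^2\le e^{CD}\Big(n^{-1+\frac{2q\alpha}{2\alpha+1}}\log(en)+n^{-\frac{2\tau\alpha}{2\alpha+1}}\Big).
$$

Both exponents tend to $-2\alpha/(2\alpha+1)$ as $q\downarrow1/(2\alpha)$ and $\tau\uparrow1$. Choosing $q$ and $\tau$ so that both are below $-s$ completes the proof. ∎

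## 4 Estimation with Many Visits

### 4.1 Intuition on Predictable Weights

With many visits it is natural to interpolate each record and average the results. However, the weight that interpolation gives to a measurement depends on later visit times, and these may react to its noise. For example, let $X\equiv0$, and let the intensity be $(1+\eta)m$ after a positive value and $(1-\eta)m$ otherwise. At any $t>0$, carrying the last value forward then has a bias tending to $-\eta\sqrt{2/\pi}$ as $m\to\infty$.

We therefore fix the weight of each measurement before its value is seen. A Riemann sum with such weights does not reproduce polynomials exactly. Its error on polynomials is known afterwards, though, and can be corrected with later measurements.

### 4.2 Construction of the Estimator

Let $h:=A/m$, where the constant $A$ is chosen below. Put $\kappa:=\lceil2\alpha\log_2m\rceil$ and $\Delta:=(\kappa+1)h$. We assume that $m\ge2$ is large enough that $(r+2)\Delta\le1$.

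Fix $t\le1-\Delta$. Block $k\ge0$ is the interval $(t+kh,t+(k+1)h]$. After rescaling it to $(0,1]$, let $u_{k,1}<u_{k,2}<\dots$ be its visit times and $O_{k,1},O_{k,2},\dots$ the measured values. Set $u_{k,0}:=0$.

We define polynomials $K_k\in\Pi_r$ recursively. The first is determined by $\int_0^1K_0p=p(0)$ for all $p\in\Pi_r$. Given $K_k$, let

$$
w_{k,j}:=\int_{u_{k,j-1}}^{u_{k,j}}K_k(u)\,du,\qquad S_kf:=\sum_jw_{k,j}f(u_{k,j}).
$$

Then $K_{k+1}$ is the unique element of $\Pi_r$ with

$$
\int_0^1K_{k+1}(u)\,p(1+u)\,du=\int_0^1K_kp-S_kp\qquad\text{for all }p\in\Pi_r. \tag{7}
$$

Thus the next block is asked to supply the error made in the current one. The estimate of $X_t$ from one record is

$$
Z(t):=\sum_{k<\kappa}\sum_jw_{k,j}O_{k,j}.
$$

For $t\le1-\Delta$, let $\hat\mu(t)$ be the average of $Z(t)$ over the $n$ records. For $t>1-\Delta$ we extrapolate:

$$
\hat\mu(t):=\sum_{j=1}^{r+1}(-1)^{j-1}\binom{r+1}{j}\hat\mu(t-j\Delta).
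$$

### 4.3 Convergence Theorem with Many Visits

**Theorem 4.1.** *For all $n$ and $m$, we have $\mathcal R(n,m)\le C(m^{-2\alpha}+n^{-1})$.*

Let $\mathcal G_t$ be the $\sigma$-algebra generated by $X$ and the atoms with time at most $t$. We first show that the corrections shrink geometrically under every rule.

**Lemma 4.2.** *If $A$ is a sufficiently large constant, then $\mathbb E[\|K_k\|_\infty^2\mid\mathcal G_t]\le C4^{-k}$ for $k\le\kappa$.*

*Proof.* Let $g_k$ be the length of the longest subinterval into which the points $u_{k,j}$ divide $[0,1]$. With supremum norms taken over $[0,1]$,

$$
\Big|\int_0^1K_kp-S_kp\Big|\le g_k\|K_k\|_\infty\big(\|p\|_\infty+\|p'\|_\infty\big).
$$

Apply (7) with $p(1+\cdot)=K_{k+1}$. Since all norms on $\Pi_r$ are equivalent, we obtain

$$
\|K_{k+1}\|_\infty\le C_0\,g_k\|K_k\|_\infty, \tag{8}
$$

where $C_0$ depends only on $r$.

The visits in block $k$ include all its atoms of height at most $(1-\eta)m$. After rescaling, these form a Poisson process of rate $(1-\eta)A$ that is independent of $\mathcal G_{t+kh}$. Its longest gap bounds $g_k$ and tends to zero in $L^2$ as $A\to\infty$. So we can choose $A$ such that $C_0^2\,\mathbb E[g_k^2\mid\mathcal G_{t+kh}]\le1/4$. As $K_k$ is $\mathcal G_{t+kh}$-measurable, the claim follows by induction. ∎

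**Lemma 4.3.** *We have $|\mathbb E[Z(t)\mid\mathcal G_t]-X_t|\le Cm^{-\alpha}$ and $\mathbb E[Z(t)^2\mid\mathcal G_t]\le C$.*

*Proof.* Let $\bar Z(t)$ be the sum defining $Z(t)$, with the same weights but with the noise removed from the measured values.

Condition on $\mathcal G_t$ and on the times and heights of all atoms. The noise variables after time $t$ remain independent and standard normal. The weight of an atom, taken as zero if it is rejected or unused, depends only on the noise of earlier atoms. Hence $Z(t)-\bar Z(t)$ is a sum of martingale differences. Since $\sum_j|w_{k,j}|\le\|K_k\|_\infty$, Lemma 4.2 gives

$$
\mathbb E[Z(t)-\bar Z(t)\mid\mathcal G_t]=0,\qquad
\mathbb E[(Z(t)-\bar Z(t))^2\mid\mathcal G_t]\le\sum_{k<\kappa}\mathbb E[\|K_k\|_\infty^2\mid\mathcal G_t]\le C .
$$

Next, put

$$
f_k(u):=X_{t+(k+u)h},\qquad I_k:=\int_0^1K_kf_k,\qquad F_k:=S_kf_k-I_k+I_{k+1}.
$$

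Telescoping yields

$$
\bar Z(t)-X_t=(I_0-X_t)+\sum_{k<\kappa}F_k-I_\kappa . \tag{9}
$$

Because $f_{k+1}(u)=f_k(1+u)$, the term $F_k$ is a linear functional of $f_k$ on $[0,2]$. This functional vanishes on $\Pi_r$ by (7), and its norm is at most $C\|K_k\|_\infty$ by (8). On $[0,2]$, the function $f_k$ differs from its Taylor polynomial of degree $r$ by at most $Ch^\alpha$. Therefore

$$
|F_k|\le Cm^{-\alpha}\|K_k\|_\infty,\qquad |I_0-X_t|\le Cm^{-\alpha},\qquad |I_\kappa|\le B\|K_\kappa\|_\infty. \tag{10}
$$

By Lemma 4.2 and $2^{-\kappa}\le m^{-2\alpha}$, the conditional $L^2$ norm of (9) is at most $Cm^{-\alpha}$. Both claims follow. ∎

*Proof of Theorem 4.1.* For bounded $m$ the zero estimator suffices. Otherwise we use the estimator of Section 4.2. For $t\le1-\Delta$, its mean squared error is at most $C(m^{-2\alpha}+n^{-1})$ by Lemma 4.3.

The extrapolation formula is exact on $\Pi_r$. So for $t>1-\Delta$ the same bound holds with an additional term $C\Delta^{2\alpha}$. After integration, this term contributes

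$$
C\Delta^{2\alpha+1}\le C(m^{-1}\log m)^{2\alpha+1}\le Cm^{-2\alpha}. \qquad ∎
$$

**Remark 4.4.** The proofs use only two properties of the visits: atoms of height at most $(1-\eta)m$ are always accepted, and acceptance does not depend on present or future noise. Hence they remain valid if $\lambda$ also depends on the path $X$. They also remain valid if we add finitely many atoms with fixed times and heights and independent standard normal noise. The constants can be chosen uniformly over $\eta\in[0,1/2]$.

## 5 Lower Bounds

### 5.1 Intuition on the Threshold

A smooth path can transmit on the order of $D$ bits through $m$ noisy measurements. Once $D$ exceeds a large multiple of $\log n$, the early measurements can reveal a label that no other subject in the sample shares. The visit rule may "know" how paths with this label continue, whereas the analyst sees the label only once. The rule can then select visits according to unobserved parts of the path, although it is ignorable. We tune this selection so that it exactly hides a shift of the mean.

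### 5.2 Lower Bound with Many Visits

The bound already holds for the scalar $\theta(P):=\int_0^{1/2}\mu_P(t)\,dt$. By Cauchy–Schwarz it carries over to $\mathcal R(n,m)$.

**Theorem 5.1.** *There are constants $c,C_*>0$, depending only on $\alpha$ and $B$, such that for all $\eta\in[0,1)$ and $m\ge C_*(\log n)^{2\alpha+1}$,*

$$
\inf_{\hat\theta}\sup_{P,\lambda}\mathbb E[(\hat\theta-\theta(P))^2]\ge c\,(\eta^2m^{-2\alpha}+n^{-1}).
$$

Fix a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)$. The *bump* on an interval $(a,a+w]\subset[0,1]$ is $w^\alpha\psi((\cdot-a)/w)$. We scale $\psi$ so that every linear combination of bumps on disjoint intervals, with coefficients in $[-1,1]$, lies in $\mathcal X$.

We first record the classical bounds, which are those of Cai and Yuan (2011) in our setting.

**Lemma 5.2.** *For $\lambda\equiv m$, the minimax squared error for $\theta$ is at least $c/n$. The minimax squared $L^2[0,1/2]$ error for $\mu_P$ is at least $c(nm)^{-2\alpha/(2\alpha+1)}$.*

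*Proof.* Let $X$ be constant and equal to $\pm B$, where the probability of $+B$ is either $1/2+1/(4\sqrt n)$ or $1/2$. The KL divergence between the samples is at most $1/4$, and the values of $\theta$ differ by $B/(4\sqrt n)$. The two-point method gives the first claim.

For deterministic paths $x,y$, the divergence between the samples is $nm\|x-y\|_2^2/2$. Divide $[0,1/2]$ into $\lceil(nm)^{1/(2\alpha+1)}\rceil$ equal intervals and give their bumps coefficients in $\{0,1\}$. Changing one coefficient gives a divergence of at most $1/2$ and a squared distance of at least $c/(nm)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the second claim. ∎

*Proof of Theorem 5.1.* By Lemma 5.2, it suffices to prove the bound $c\eta^2m^{-2\alpha}$ when $\eta^2\ge1/n$. Put $\rho:=\eta/4$ and $N:=2048n^2$.

**Step 1: labels.** Divide $[0,1/4]$ into $\lceil D\rceil$ equal intervals. For $\lceil D\rceil\ge8$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{D/8}$ binary words of this length with mutual Hamming distances at least $D/8$. If $C_*$ is large, we can select $N$ of them. Using them as bump coefficients gives functions $y_1,\dots,y_N$ with $\|y_k-y_l\|_2^2\ge cD^{-2\alpha}$ for $k\ne l$.

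Under the constant rule $m$, the Hellinger affinity between the records of $y_k$ and $y_l$ on $[0,1/4]$ is

$$
\exp\Big(-m\int\big(1-e^{-(y_k-y_l)^2/8}\big)\Big)\le e^{-c_1D}.
$$

By a union bound, the maximum likelihood estimate $\hat k$ of the label is wrong with probability at most $Ne^{-c_1D}$. We take $C_*$ so large that $nNe^{-c_1D}\le1/16$.

**Step 2: two priors.** Divide $(1/4,1/2]$ into $\lceil m\rceil$ cells of equal length $h$, so that $1/(8m)\le h\le1/(4m)$. Let $\psi_i$ be the bump on cell $i$. For a table $\xi\in\{-1,1\}^{N\times\lceil m\rceil}$, let $P_\xi$ be the law of

$$
X=y_k+\sum_i\xi_{k,i}\psi_i,\qquad k\text{ uniform on }\{1,\dots,N\}.
$$

Under prior 0, the entries of $\xi$ are independent with mean $0$, and $\lambda\equiv m$.

Under prior 1, they are independent with mean $\rho$. The rule equals $m$, except within a cell in which no visit has occurred yet. At time $u$ after the start of such a cell $i$, it equals

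$$
\lambda_b(u):=\frac{m}{1+b\rho e^{mu}},\qquad b=\xi_{\hat k,i}.
$$

For fixed $\xi$, this is a function of the observed past. Since $\rho e^{mu}\le\eta/2$, its values lie in $[(1-\eta)m,(1+\eta)m]$. So both priors are supported on pairs $(P,\lambda)$ satisfying Assumption 2.1.

**Step 3: an ideal experiment.** Consider the variant in which every subject receives a fresh row of independent signs, and the rule uses this row directly. In this variant the subjects are independent. For each subject, the records in the different cells and the record outside all cells are independent too. The latter has the same law under both priors.

Under prior 1, a cell with sign $b$ has no visit up to time $u$ with probability

$$
s_b(u)=\exp\Big(-\int_0^u\lambda_b\Big)=\frac{e^{-mu}+b\rho}{1+b\rho}.
$$

The sign $b$ has probability $(1+b\rho)/2$, and

$$
\frac{1+b\rho}{2}\,s_b(u)\lambda_b(u)=\frac12me^{-mu},
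\qquad
\sum_{b=\pm1}\frac{1+b\rho}{2}\,s_b(h)=e^{-mh}. \tag{11}
$$

The first identity shows that the joint density of the sign and the first visit time is the same as under prior 0. After this visit, both rules equal $m$ for the rest of the cell. The second identity shows that an empty cell also has the same probability. Hence the two ideal experiments have identical laws.

**Step 4: coupling.** Use the same labels and atoms in the real and the ideal experiment. Fill row $k$ of the table with the fresh row of the first subject carrying label $k$, and fill unused rows independently. The two data sets agree unless two subjects share a label or some label is decoded incorrectly. This has probability at most

$$
n^2/N+nNe^{-c_1D}\le1/8 .
$$

By Step 3, the laws of the real data under the two priors are therefore within total variation distance $1/4$.

**Step 5: separation.** We have $\theta(P_\xi)=\theta_0+\zeta\bar\xi$. Here $\bar\xi$ is the average entry of the table, $\theta_0$ does not depend on $\xi$, and

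$$
\zeta=\frac{h^\alpha}4\int_0^1\psi\ge cm^{-\alpha}.
$$

Under either prior, Chebyshev's inequality gives $\mathbb P(|\bar\xi-\mathbb E\bar\xi|>\rho/4)\le16/(\rho^2N)\le1/8$.

Given an estimator $\hat\theta$, decide for prior 1 when $\hat\theta>\theta_0+\zeta\rho/2$. By Step 4, the two error probabilities sum to at least $3/4$. A wrong decision together with $|\bar\xi-\mathbb E\bar\xi|\le\rho/4$ implies $|\hat\theta-\theta(P_\xi)|\ge\zeta\rho/4$. Thus the latter event has probability at least $1/4$ under one of the priors. The maximal risk is therefore at least $\zeta^2\rho^2/64\ge c\eta^2m^{-2\alpha}$. ∎

## 6 Practical Implications of the Minimax Rates

### 6.1 From Independent to Weakly Dependent Visits

Theorem 2.2 treats $\eta$ as fixed. One may also ask how weak the dependence has to be for the rate (1) to survive. Away from the end of the observation window there is an exact answer.

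**Theorem 6.1.** *Fix $T\in[1/2,1)$, and let $\mathcal R_T(n,m,\eta)$ be the minimax risk for the squared $L^2[0,T]$ loss. For all $\eta\in[0,1/2]$ and $m\ge C_*(\log n)^{2\alpha+1}$,*

$$
\mathcal R_T(n,m,\eta)\asymp\eta^2m^{-2\alpha}+(nm)^{-\frac{2\alpha}{2\alpha+1}}+n^{-1},
$$

*where $C_*$ and the implied constants depend only on $\alpha$, $B$ and $T$.*

We take $C_*$ large enough that $Z(s)$ is defined for all $s\le T$. Let $\beta(s,x)$ be the expectation of $Z(s)-x(s)$ for the path $x$ and the constant rule $m$. By Lemma 4.3, $|\beta|\le Cm^{-\alpha}$. The next lemma shows that this bias is stable under changes of the rule.

**Lemma 6.2.** *For every rule, every path $x$ and every record up to and including time $s$, the conditional expectation of $Z(s)-x(s)$ differs from $\beta(s,x)$ by at most $C\eta m^{-\alpha}$.*

*Proof.* Compare the continuation of the record on $k$ blocks under $\lambda$ and under the constant rule $m$. By (2), their KL divergence is

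$$
\mathbb E\int_s^{s+kh}\Big(\lambda\log\frac\lambda m-\lambda+m\Big)dt\le\eta^2mkh=\eta^2Ak .
$$

For any two laws and any statistic $F$, Cauchy–Schwarz and the Hellinger bound give

$$
|\mathbb EF-\mathbb E'F|^2\le2(\mathbb EF^2+\mathbb E'F^2)\,\mathrm{KL}.
$$

The noise in $Z(s)$ has mean zero under both laws, so it suffices to apply this to the terms in (9). The first term is determined by $x$. The term $F_k$ depends on $k+1$ blocks, and $I_\kappa$ depends on $\kappa$ blocks. By (10) and Lemma 4.2, the total difference is at most

$$
C\eta\Big(m^{-\alpha}\sum_{k\ge0}2^{-k}\sqrt{k+1}+2^{-\kappa}\sqrt\kappa\Big)\le C\eta m^{-\alpha}. \qquad ∎
$$

*Proof of Theorem 6.1.* The lower bound follows from Theorem 5.1 and Lemma 5.2.

For the upper bound, let $b:=\frac12(nm)^{-1/(2\alpha+1)}$. For $t\le T$, choose an interval of length $b$ in $[0,T]$ that contains $t$. Let $U_t$ be the polynomial kernel supported on this interval with $\int U_tp=p(t)$ for all $p\in\Pi_r$. Then $|U_t|\le C/b$. We estimate $\mu_P(t)$ by the average over all records of

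$$
Y(t):=\int U_t(s)Z(s)\,ds+\frac1m\sum_{t_j\le T}U_t(t_j)\big(O_j-Z(t_j)\big).
$$

We use the Mecke equations (Last and Penrose, 2017, Theorems 4.1 and 4.4). They state that the expectation of a sum over atoms, or over pairs of distinct atoms, is obtained by adding one or two atoms to the process and integrating their positions against the intensity measure.

*Bias.* An atom added at time $s$ is accepted for heights up to $\lambda(s,H_{s-})$, and its noise is centred. Lemma 6.2 applies both with and without this visit. It gives

$$
\mathbb E[Y(t)]=\int U_t(s)\Big(\mu_P(s)+\mathbb E\Big[\Big(1-\frac{\lambda(s,H_{s-})}m\Big)\beta(s,X)\Big]\Big)ds+O(\eta m^{-\alpha}).
$$

Since $|1-\lambda/m|\le\eta$, the bias is at most $C(b^\alpha+\eta m^{-\alpha})$.

*Variance.* By Lemma 4.3 and Remark 4.4, the second moments of $Z(s)$ and of the residuals $O_j-Z(t_j)$ stay bounded after adding one or two atoms. The Mecke equations for the diagonal and off-diagonal terms therefore give

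$$
\mathbb E[Y(t)^2]\le C\big(\|U_t\|_1^2+m^{-1}\|U_t\|_2^2\big)\le C\big(1+(mb)^{-1}\big).
$$

The mean squared error of the average is at most $C(\eta^2m^{-2\alpha}+b^{2\alpha}+n^{-1}+(nmb)^{-1})$, which is the claimed rate. ∎

### 6.2 What the Assumptions on the Visit Process Are Worth

**Remark 6.3 (More visits can hurt).** The minimax risk is polynomially small in $n$ for $m=o((\log n)^{2\alpha+1})$. At $m=C_*(\log n)^{2\alpha+1}$ it has order $(\log n)^{-2\alpha(2\alpha+1)}$. Discarding visits cannot undo this, because the remaining visit times may depend on the discarded values.

**Remark 6.4 (A known rule).** If $\lambda$ is known, the thinning in Lemma 3.2 produces independent visits of rate $a=(1-\eta)m$. Averaging $a^{-1}\sum_jU_t(t_j)O_j$ over the thinned records gives bias $O(b^\alpha)$ and variance $O(n^{-1}+(nmb)^{-1})$. This attains (1) for every $m$. Hence the loss above the threshold comes from not knowing the rule.

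**Remark 6.5 (No ignorability).** If $\lambda$ may also depend on $X$, the minimax risk has order $m^{-2\alpha}+n^{-1}$ for every $m\ge1$ and fixed $\eta>0$. The upper bound holds by Remark 4.4. For the lower bound, the two ideal experiments of Section 5 become admissible without any labels. They have the same law and values of $\theta$ that differ by $\zeta\rho$, while Lemma 5.2 supplies the term $n^{-1}$. So ignorability improves the rate from logarithmic to polynomial below the threshold, and does not improve it at all above.

## 7 Conclusion

We determined how well a mean function can be learned when the observation times react to earlier noisy measurements through an unknown rule. Below order $(\log n)^{2\alpha+1}$ visits per path, the minimax exponent is that of independent sampling. Above this order, the minimax rate is that of a common grid, and it is attained by an explicit estimator that needs no model for the visits.

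The result for few visits leaves a factor $n^{o(1)}$ undetermined. It uses Gaussian noise of known variance, and its estimator is not computationally efficient. We have also located the threshold only up to constants, so the exact exponent for $m=c(\log n)^{2\alpha+1}$ with $c<C_*$ remains open.
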